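# Kernel Stein Discrepancy on Riemannian Manifolds with Nonsmooth Targets: Exact Convergence Criteria and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel Stein discrepancy (KSD) compares a distribution with a target known only up to normalization. Qu and Vemuri proved that their KSD on a compact $d$-dimensional manifold metrizes weak convergence to any target with a positive $C^{k+1}$ density, $k>d/2$. In this paper, we replace that hypothesis by a necessary and sufficient one: the log-density is Lipschitz, and the score is bounded and almost everywhere continuous. On complete manifolds, we remove their requirement that the compared distributions have square-integrable densities. For every Lipschitz log-density on a compact manifold, we then determine all weak limits of sequences whose KSD tends to zero. This gives an exact geometric criterion for convergence control, which fails for a generic Lipschitz target. Finally, for Matérn kernels we bound the Wasserstein distance by a power of the KSD, with the optimal exponent for a given roughness of the score. Examples include the Riemannian Gaussian distribution on any compact manifold.

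## 1 Introduction

Many models for manifold-valued data are built from the Riemannian distance $\rho$. The Riemannian Gaussian density $p\propto\exp(-\rho^2(x,\bar x)/2\sigma^2)$ is the standard example. Its normalizing constant is usually unavailable, which makes the kernel Stein discrepancy (KSD) [9, 16, 19] a natural tool for fitting the model and assessing samples from it.

On a compact manifold, however, this density is never $C^1$, because it is not differentiable at a point farthest from $\bar x$. Robust likelihoods and sparsity priors have kinks as well. For such targets the score $\nabla\log p$ is discontinuous, and the usual convergence theorems do not cover empirical distributions. Our objective is to determine exactly how much regularity the KSD needs.

### 1.1 Context

Let $P$ be the target, and let $\Rightarrow$ denote weak convergence. A KSD *separates* $P$ from $Q\ne P$ if $\mathrm{KSD}(P,Q)>0$. It *controls* weak convergence if $\mathrm{KSD}(P,Q_n)\to0$ implies $Q_n\Rightarrow P$. It *metrizes* weak convergence to $P$ if the converse also holds.

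#### 1.1.1 KSD on $\mathbb R^d$

Gorham and Mackey [16] proved convergence control for dissipative targets with a Lipschitz score. Barp et al. [2] separated a differentiable target from every $Q$ that integrates its score. They also obtained control of tight sequences for continuous scores of at most root-exponential growth. Kanagawa et al. [17] gave Wasserstein bounds for smooth targets. The monograph [20] surveys these results. For nonsmooth potentials, Dang et al. [11] modify the discrepancy so that it uses the score of a reference potential.

#### 1.1.2 Existing results on manifolds

Barp et al. [1] treated smooth targets on compact manifolds, using a second-order operator and Sobolev kernels. Xu and Matsuda [27] worked in a coordinate chart. The closest work is that of Qu and Vemuri [21], whose operator is built from global vector fields. For restrictions of characteristic translation-invariant kernels, they proved two theorems.

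- If $M$ is compact and $0<p\in C^{k+1}$ with $k>\dim M/2$, the KSD metrizes weak convergence to $P$ [21, Thm. 3.4].
- If $M$ is complete and $p>0$ is locally Lipschitz, then, under integrability conditions, the KSD separates $P$ from $Q$ whenever $dQ/dP\in L^2(P)$. It also characterizes weak convergence along sequences whose densities are bounded in $L^2(P)$ [21, Thm. 3.5].

They left open the separation of $P$ from singular distributions on noncompact manifolds.

### 1.2 Our work and contributions

We keep the operator and the kernels of [21]. The theorems listed below are proved in Appendix A.

- *The exact condition on compact manifolds.* Thm. 3.1 shows that the KSD metrizes weak convergence if and only if $\log p$ is Lipschitz and the score is bounded and almost everywhere continuous.
- *Singular distributions on complete manifolds.* Thm. 3.2 separates a locally Lipschitz target from every $Q$ for which the closed form of the KSD in [21] applies. It contains [21, Thm. 3.5] and answers the question left open there.
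- *All limits of sequences with vanishing KSD.* Thm. 3.3 identifies these limits through a differential inclusion. Thm. 3.4 turns this into a necessary and sufficient condition for convergence control, which on a compact manifold does not depend on the kernel.
- *Sharp rates.* Suppose the kernel generates the Sobolev space $H^t(M)$, and the oscillation of the score at scale $r$ has mean $O(r^\alpha)$. Thm. 4.1 gives $W_1\le C\,\mathrm{KSD}^{2\alpha/(2t-2+\alpha)}$. Thm. 4.2 shows that this exponent is optimal for every $\alpha\in(0,1]$ on every compact manifold.

On noncompact manifolds, our statements about sequences assume a uniform bound on their tails. We do not study when the KSD enforces such a bound.

## 2 Mathematical Background

This section records the known results that the proofs use.

**Notation.** $(M,g)$ is a smooth Riemannian manifold without boundary, with dimension $d\ge1$, distance $\rho$ and volume measure $\Omega$. "Almost everywhere" (a.e.) refers to $\Omega$, and $B(x,r)$ is an open ball. We write $\mathcal P(M)$ for the Borel probability measures, $Q(f)=\int f\,dQ$, and $W_1$ for the 1-Wasserstein distance. The reproducing kernel Hilbert space of $\kappa$ is $\mathcal H_\kappa$. The positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

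The first theorem supplies Stein's identity.

**Theorem 2.1** ([15]; see [21, Thm. 2.1]). *If $M$ is complete and $V$ is a locally Lipschitz vector field with $|V|,\operatorname{div}V\in L^1(\Omega)$, then $\int\operatorname{div}V\,d\Omega=0$.*

The second describes the kernels.

**Theorem 2.2** (Bochner; [25, Thm. 9]). *A translation-invariant $C^{(1,1)}$ kernel on $\mathbb R^{d'}$ has the form $\kappa(y,z)=\int e^{i\zeta\cdot(y-z)}\Lambda(d\zeta)$, where $\Lambda$ is a finite symmetric measure with finite second moment. The space $\mathcal H_\kappa$ consists of the functions $\operatorname{Re}\int e^{i\zeta\cdot y}b(\zeta)\Lambda(d\zeta)$ with $b\in L^2(\Lambda;\mathbb C)$. The kernel is characteristic if and only if $\Lambda$ has full support.*

The third concerns the Clarke subdifferential $\partial v(x)\subset T_xM$ of a locally Lipschitz function $v$. It is local, so it transfers to $M$ through charts.

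**Theorem 2.3** ([10, Ch. 2]). *For any null set $Z$, the set $\partial v(x)$ is the convex hull of the limits of $\nabla v(x_n)$, where $x_n\to x$ are differentiability points outside $Z$. The graph of $\partial v$ is closed. Along a piecewise $C^1$ curve $\gamma$, we have $(v\circ\gamma)'\le\max_{\xi\in\partial v(\gamma)}g(\xi,\dot\gamma)$ at almost every time.*

The fourth is needed only for the rates.

**Theorem 2.4** (Moser and elliptic estimates; [26, Ch. 13]). *Let $M$ be compact and connected, let $a\ge0$, and let $F,G$ be smooth. Then*
$$\|FG\|_{H^a}\le C\big(\|F\|_\infty\|G\|_{H^a}+\|G\|_\infty\|F\|_{H^a}\big),\qquad \|e^F\|_{H^a}\le C'(1+\|F\|_{H^a}),$$
*where $C'$ depends on $F$ only through a bound on $\|F\|_\infty$. If $\Omega(F)=0$, then*
$$\|\nabla\Delta^{-1}F\|_{H^{a+1}}\le C\|F\|_{H^a},\qquad\|\nabla\Delta^{-1}F\|_\infty\le C\|F\|_{L^{2d}}.$$

## 3 KSD with Nonsmooth Targets

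### 3.1 The Stein operator and the KSD

Two assumptions from [21] stand throughout.

> **Assumption 1.** $M$ is complete and connected. The smooth vector fields $D^1,\dots,D^m$ span every tangent space.

> **Assumption 2.** The kernel on $M$ is $\tilde\kappa(x,y)=\kappa(\psi(x),\psi(y))$. Here $\psi:M\to\mathbb R^{d'}$ is a smooth embedding, and $\kappa$ is a characteristic translation-invariant $C^{(1,1)}$ kernel.

The target enters the KSD only through a Borel vector field $s$, the *score*. It must be defined at every point, since $Q$ may have atoms. For a $C^1$ vector field $V$ and $\vec f\in\mathcal H_\kappa^m$, put
$$\mathcal SV=\operatorname{div}V+g(s,V),\qquad V_{\vec f}=\sum_{l=1}^m(f_l\circ\psi)D^l,\qquad\mathcal T\vec f=\mathcal SV_{\vec f}.$$
The operator of [21] is the case where $s=\nabla\log p$ at differentiability points and $s=0$ elsewhere.

Define $\Phi:TM\to\mathcal H_\kappa^m$ by
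$$\langle\Phi(x,\xi),\vec f\rangle=\operatorname{div}V_{\vec f}(x)+g(\xi,V_{\vec f}(x)).$$
This map is continuous, and it is affine in $\xi$. Let $w(x)=\|\Phi(x,s(x))\|$, which is $\sqrt{\tilde\kappa_p(x,x)}$ in the notation of [21]. Whenever $Q(w)<\infty$, set
$$\mathrm{KSD}(P,Q)=\sup_{\|\vec f\|\le1}Q(\mathcal T\vec f)=\Big\|\int\Phi(x,s(x))\,Q(dx)\Big\|.\tag{1}$$
Composition with $\psi$ maps the unit ball of $\mathcal H_\kappa$ onto that of $\mathcal H_{\tilde\kappa}$, so (1) is the KSD of [21]. By Thm. 2.2,
$$w^2=\sum_l\int\big|\mathcal SD^l+i\zeta\cdot d\psi(D^l)\big|^2\Lambda(d\zeta)\asymp\sum_l\big(|\mathcal SD^l|^2+|d\psi(D^l)|^2\big).\tag{2}$$

### 3.2 Separation and metrization

Our first theorem makes no prior assumption on $P$ or $s$.

**Theorem 3.1.** *Let $M$ be compact, let $P\in\mathcal P(M)$, and let $s$ be any Borel vector field. With $(Q_n)$ ranging over all sequences such that each $Q_n(w)$ is finite, the following are equivalent.*

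1. *$Q_n\Rightarrow P$ if and only if $\mathrm{KSD}(P,Q_n)\to0$.*
2. *$Q_n\Rightarrow P$ implies $\mathrm{KSD}(P,Q_n)\to0$.*
3. *$P=e^u\Omega$ with $u$ Lipschitz, and $s$ is bounded, continuous at almost every point, and equal to $\nabla u$ a.e.*

The condition on $s$ is Lebesgue's criterion for Riemann integrability. Every positive $C^1$ density satisfies it, in every dimension.

All remaining results use the following assumption.

> **Assumption 3.** $P=e^u\Omega$ with $u$ locally Lipschitz. The score $s$ is locally bounded and equals $\nabla u$ a.e. The functions $w$ and $|D^l|$ are $P$-integrable.

The integrability is automatic on a compact manifold. By Thm. 2.1, it gives $\mathrm{KSD}(P,P)=0$.

Call a sequence $(Q_n)$ *$w$-tight* if for every $\eta>0$ there is a compact set $A$ with
$$\sup_n\int_{M\setminus A}(1+w)\,dQ_n<\eta.$$
On a compact manifold, every sequence is $w$-tight.

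**Theorem 3.2.**

1. *For every $Q\in\mathcal P(M)$ with $Q(w)<\infty$, we have $\mathrm{KSD}(P,Q)=0$ if and only if $Q=P$.*
2. *Let $(Q_n)$ be $w$-tight. Suppose either that $s$ is continuous at almost every point, or that the $Q_n$ have uniformly $P$-integrable densities $dQ_n/dP$. Then $Q_n\Rightarrow P$ if and only if $\mathrm{KSD}(P,Q_n)\to0$.*

In [21, Thm. 3.5] it is assumed that $w\in L^2(P)$ and that the densities $dQ_n/dP$ are bounded in $L^2(P)$. The Cauchy–Schwarz inequality then gives both $w$-tightness and uniform integrability, so Thm. 3.2 contains that theorem.

The discussion in [21] suggests that the KSD may vanish at a distribution that charges the non-differentiability set of $p$. Part 1 rules this out, with no extra smoothness and no further condition on the embedding.

### 3.3 Limits of sequences with vanishing KSD

When $s$ is discontinuous, separation need not imply convergence control. A sequence can favor particular values of the score at smaller and smaller scales.

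To describe this effect, let $\Gamma\subset TM$ be the closure of the graph of $s$, with fibers $\Gamma_x$. Put
$$K(x)=\operatorname{conv}\Gamma_x,\qquad\bar w(x)=\max_{\xi\in\Gamma_x}\|\Phi(x,\xi)\|.$$
The map $K$ is the Krasovskii regularization from the theory of discontinuous differential equations. Its values are compact and convex. Its graph is closed, by local boundedness and Carathéodory's theorem. Moreover, $K(x)$ is a single point exactly when $s$ is continuous at $x$.

By Thm. 2.3, $\partial u\subset K$, with equality if $s(x)\in\partial u(x)$ for all $x$. Define
$$\mathcal L=\{e^v\Omega\in\mathcal P(M):\ v\text{ is locally Lipschitz and }\nabla v(x)\in K(x)\text{ a.e.}\}.$$

**Theorem 3.3.**

1. *If $(Q_n)$ is $w$-tight and $\mathrm{KSD}(P,Q_n)\to0$, then every weak limit point of $(Q_n)$ belongs to $\mathcal L$.*
2. *If $Q\in\mathcal L$ integrates $\bar w$ and each $|D^l|$, there are points $x_1,x_2,\ldots$ whose empirical distributions $Q_n$ are $w$-tight and satisfy $Q_n\Rightarrow Q$ and $\mathrm{KSD}(P,Q_n)\to0$.*

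*In particular, on a compact manifold $\mathcal L$ is exactly the set of weak limits of sequences with vanishing KSD.*

The size of $\mathcal L$ can be computed from closed curves. For $\eta\in T_xM$, let $K^*(\eta)=\max_{\xi\in K(x)}g(\xi,\eta)$. Set
$$a(x,y)=\inf_\gamma\int K^*(\dot\gamma),\qquad\ell(x,y)=a(x,y)+a(y,x),$$
where $\gamma$ ranges over piecewise $C^1$ curves from $x$ to $y$.

**Theorem 3.4.** *Suppose $P(\bar w)<\infty$, which is automatic if $M$ is compact. The following are equivalent.*

1. *Every $w$-tight sequence with $\mathrm{KSD}(P,Q_n)\to0$ converges weakly to $P$.*
2. *$\mathcal L=\{P\}$.*
3. *$\ell(x,y)=0$ for all $x,y\in M$.*

*If $M$ is compact, then, using continuous versions of the densities,*
$$\max_{Q,Q'\in\mathcal L}\Big[\log\frac{dQ}{dQ'}(y)-\log\frac{dQ}{dQ'}(x)\Big]=\ell(x,y).$$

When $s(x)\in\partial u(x)$ everywhere, these conditions say that $\partial v\subset\partial u$ forces $v-u$ to be constant. This is the *integrability* of $u$ studied by Borwein and Moors [4]. Path distances such as $a$ are standard in Hamilton–Jacobi theory [13], and line integrals of subdifferentials appear in [5]. What is new here is the equivalence with convergence control.

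Borwein and Wang [7] showed that a generic Lipschitz function on a separable Banach space has a maximal Clarke subdifferential. The corresponding fact on $M$ has the following consequence.

**Proposition 3.1.** *Let $M$ be compact and $L>0$. There is a residual set of $L$-Lipschitz functions $u$, in the uniform topology, with the following property. For $P\propto e^u\Omega$ and any score allowed by Assumption 3, every distribution with an $L$-Lipschitz log-density is a weak limit of empirical distributions $Q_n$ with $\mathrm{KSD}(P,Q_n)\to0$.*

## 4 Sharp Rates on Compact Manifolds

We now quantify Thm. 3.1 for kernels of finite smoothness.

> **Assumption 4.** $M$ is compact, and $\mathcal H_{\tilde\kappa}=H^t(M)$ with equivalent norms, where $t>d/2+1$ and $t\ge2$.

A Matérn kernel of smoothness $\nu$ gives $t=\nu+d/2$ [14, Thm. 5]. The Gaussian and inverse multiquadric kernels are covered by §3 but not by this section.

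We measure the roughness of the score by the averaged moduli of Sendov and Popov [22]:
$$o_r(x)=\max_l\sup_{y,z\in B(x,r)}\big|g(s,D^l)(y)-g(s,D^l)(z)\big|,\qquad\tau_q(r)=r+\|o_r\|_{L^q(\Omega)}.$$
The function $o_r$ is bounded and lower semicontinuous. For $1\le q<\infty$, we have $\tau_q(r)\to0$ as $r\to0$ exactly when $s$ is continuous at almost every point.

**Theorem 4.1.** *Suppose Assumption 4 holds and $s$ is continuous at almost every point. There are $C,r_0>0$ such that, for all $Q\in\mathcal P(M)$ and $0<r<r_0$,*
$$W_1(P,Q)\le C\big[\tau_1(r)+r^{1-t}\tau_2(r)\,\mathrm{KSD}(P,Q)\big].\tag{3}$$
*In particular, if $\tau_1(r)=O(r^\alpha)$ with $0<\alpha\le1$, then*
$$W_1(P,Q)\le C\,\mathrm{KSD}(P,Q)^{2\alpha/(2t-2+\alpha)}.\tag{4}$$

Inequality (3) applies to every target for which the KSD metrizes weak convergence.

To show that (4) is optimal, let $E_1=\{0\}$, and for $0<\alpha<1$ let
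$$E_\alpha=\{0\}\cup\{i^{-\alpha/(1-\alpha)}:i=1,2,\ldots\}.$$

**Theorem 4.2.** *Suppose Assumption 4 holds. Let $0<\alpha\le1$, $\lambda>0$ and $u_0,F\in C^\infty(M)$. Assume that the convex hull of $E_\alpha$ consists of regular values attained by $F$. Let*
$$p\propto\exp\big(u_0-\lambda\operatorname{dist}(F,E_\alpha)\big),$$
*and let $s$ be a bounded score equal to $\nabla\log p$ on the open set where $p$ is smooth. Then $\tau_1(r)=O(r^\alpha)$ and, as $\varepsilon\to0$,*
$$\sup\{W_1(P,Q):\mathrm{KSD}(P,Q)\le\varepsilon\}\asymp\varepsilon^{2\alpha/(2t-2+\alpha)}.$$
*This remains true if the supremum is restricted to $Q\ll\Omega$.*

Such an $F$ exists on every compact $M$, by Sard's theorem and an affine rescaling.

For a Lipschitz score, (3) gives the exponent $1/(t-1)$. Thm. 4.2 with $\alpha=1$ shows that a single kink $-\lambda|F|$ lowers the exponent to exactly $1/(t-\frac12)$.

## 5 Examples

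In all examples, $M$ is compact.

**Example 5.1 (Intrinsic distributions).** The Riemannian Gaussian density and the Laplace density $p\propto e^{-\rho(x,\bar x)/\sigma}$ have Lipschitz logarithms. They are smooth outside a closed null set, formed by $\bar x$ and its cut locus. By Thm. 3.1, the KSD metrizes weak convergence to these targets, whatever bounded values the score takes on that set.

**Example 5.2 (Semiconvex and semiconcave log-densities).** Suppose that, in local charts, $u$ or $-u$ is the sum of a smooth function and a convex function $f$. Suppose also that $s(x)\in\partial u(x)$ everywhere. We claim that $\tau_1(r)=O(r)$.

Work with Euclidean balls in a chart. For affine $b$, the subgradients of $f-b$ on $B(x,r)$ are bounded by $Cr^{-d-1}\|f-b\|_{L^1(B(x,2r))}$ [12, §6.3]. Two applications of the Poincaré inequality provide a $b$ for which this is at most $Cr^{1-d}|\nabla^2f|(B(x,2r))$. The Hessian of $f$ is a locally finite measure, so integration in $x$ proves the claim.

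Under Assumption 4 we therefore have $W_1\le C\,\mathrm{KSD}^{1/(t-1/2)}$. Since $u_0-\lambda|F|$ is semiconcave, the exponent is optimal for this class.

The class contains the Riemannian Gaussian, because $\rho^2(\cdot,\bar x)$ is semiconcave. Its score is then $\sigma^{-2}\operatorname{Log}_x\bar x$, with any Borel choice of minimizing geodesic. We do not claim optimality for this particular target.

**Example 5.3 (Control without metrization).** Let $A\subset\mathbb R/\mathbb Z$ be closed and nowhere dense, with measure $b>0$. Take $s=\mathbf 1_A-b$, and let $u$ be its normalized primitive. The score is discontinuous on $A$, so metrization fails.

However, $s(x)=\max K(x)$ for every $x$. If $v'\in K$ a.e., then $v'\le u'$ a.e., and both derivatives integrate to zero. Thus $\mathcal L=\{P\}$, and the KSD controls weak convergence.

**Example 5.4 (Differentiability is not enough).** Pompeiu constructed a strictly increasing differentiable function $\phi$ whose derivative is bounded and vanishes on a dense set; see [8], and [6] for related examples. Let $p\propto e^{\phi\circ F}$, where $F$ is smooth, nonconstant and takes values in the domain of $\phi$.

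The score $s=\phi'(F)\nabla F$ exists everywhere and is bounded. It vanishes on a dense set, since $F$ is an open map near each regular point. Hence $0\in K(x)$ for all $x$. By Thm. 3.3, some sequence with vanishing KSD converges to the uniform distribution, which is not $P$.

## A Proofs of Theorems

### A.1 Three lemmas

In this subsection, $s$ is any locally bounded Borel vector field. The first lemma rests on an explicit form of the universality result [23, Thm. 17].

**Lemma A.1.** *If $(Q_n)$ is $w$-tight and $\mathrm{KSD}(P,Q_n)\to0$, then $Q_n(\mathcal SV)\to0$ for every smooth compactly supported vector field $V$.*

*Proof.* By Assumption 1, the bundle map $E\xi=\sum_lg(\xi,D^l)D^l$ is invertible. Hence
$$V=\sum_lg(E^{-1}V,D^l)\,D^l.\tag{5}$$
Since $\psi$ is an embedding, each coefficient has the form $G\circ\psi$ with $G\in C_c^\infty(\mathbb R^{d'})$. Write $G(y)=\int e^{i\zeta\cdot y}b(\zeta)\,d\zeta$, where $b$ is a Schwartz function. Divide $[-j,j)^{d'}$ into cubes $B$ of side $1/j$, and set
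$$G_j(y)=\operatorname{Re}\sum_B\frac{\int_Bb(\zeta)\,d\zeta}{\Lambda(B)}\int_Be^{i\zeta\cdot y}\Lambda(d\zeta).$$
By Thm. 2.2, $\Lambda(B)>0$ and $G_j\in\mathcal H_\kappa$.

The functions $G_j$ and $\nabla G_j$ are bounded by $C\int(1+|\zeta|)|b|\,d\zeta$. They converge locally uniformly to $G$ and $\nabla G$, because frequencies move by at most $\sqrt{d'}/j$ and the omitted tail tends to zero.

Approximating each coefficient in this way gives $\vec f_j\in\mathcal H_\kappa^m$. By (2), $|\mathcal T\vec f_j-\mathcal SV|\le we_j$, where the functions $e_j$ are uniformly bounded and tend to zero locally uniformly. Therefore
$$|Q_n(\mathcal SV)|\le\|\vec f_j\|\,\mathrm{KSD}(P,Q_n)+\sup_kQ_k(we_j).$$
Let $n\to\infty$ and then $j\to\infty$, using $w$-tightness. ∎

The second lemma is a standard fact about logarithmic derivatives of measures; see [3].

**Lemma A.2.** *Let $Q\in\mathcal P(M)$, and let $\sigma$ be a locally bounded Borel vector field. Suppose $Q(\operatorname{div}V+g(\sigma,V))=0$ for all smooth compactly supported $V$. Then $Q=e^v\Omega$, where $v$ is locally Lipschitz and $\nabla v=\sigma$ a.e.*

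*Proof.* In a chart, the hypothesis says that $\partial_iQ=b_iQ$ as distributions, where
$$b_i=g(\sigma,\partial_i)+\partial_i\log\sqrt{\det g}.$$
On a relatively compact coordinate ball, the mollifications $q_\eta$ of $Q$ therefore satisfy $|\nabla q_\eta|\le Cq_\eta$. Grönwall's inequality gives
$$q_\eta(y)\le e^{C|y-z|}q_\eta(z).$$
The integrals of the $q_\eta$ are at most one, so these functions are uniformly bounded and uniformly Lipschitz.

By the Arzelà–Ascoli theorem, $Q$ has a Lipschitz density on the ball that satisfies the same inequality. The zero set of the density is thus open and closed in $M$, hence empty. Dividing $\partial_iQ=b_iQ$ by the density gives $\nabla v=\sigma$ a.e. ∎

The third lemma is a Young measure argument. Let $\widehat Q$ denote the image of $Q$ under $x\mapsto(x,s(x))$.

**Lemma A.3.** *Let $(Q_n)$ be $w$-tight with $Q_n\Rightarrow Q$. Along a subsequence, $\widehat Q_n$ converges weakly to a probability measure $\pi$ on $\Gamma$ with projection $Q$. The conditional mean $\sigma(x)$ of $\xi$ given $x$ under $\pi$ has a Borel version with $\sigma(x)\in K(x)$ everywhere. Along this subsequence,*
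$$Q_n(\mathcal SV)\to Q(\operatorname{div}V+g(\sigma,V)),\qquad\mathrm{KSD}(P,Q_n)\to\|\pi(\Phi)\|,$$
*for every smooth compactly supported $V$.*

*Proof.* Since $s$ is locally bounded, the part of $\Gamma$ above a compact set is compact. The measures $\widehat Q_n$ are therefore tight on $\Gamma$, and Prokhorov's theorem gives $\pi$. Its conditional laws are carried by the fibers $\Gamma_x$, so $\sigma(x)\in K(x)$ outside a $Q$-null set. On that set, put $\sigma=s$.

The first limit holds because $\operatorname{div}V(x)+g(\xi,V(x))$ is bounded and continuous on $\Gamma$. For the second, (1) gives
$$\mathrm{KSD}^2(P,Q_n)=\iint\langle\Phi(z),\Phi(z')\rangle\,\widehat Q_n(dz)\,\widehat Q_n(dz').$$
The integrand is continuous, and $w$-tightness makes it uniformly integrable. ∎

### A.2 Proof of Theorem 3.2

*Part 1.* Suppose $\mathrm{KSD}(P,Q)=0$. The constant sequence $Q$ is $w$-tight, so Lemmas A.1 and A.2 give $Q=e^v\Omega$ with $\nabla v=s=\nabla u$ a.e. Since $M$ is connected, $v-u$ is constant, and $Q=P$. The converse is Stein's identity.

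*Part 2.* We first show that, in Lemma A.3, $Q\ll\Omega$ implies $\pi=\widehat Q$ under either hypothesis.

- If $s$ is continuous a.e., then $\Gamma_x=\{s(x)\}$ for $Q$-almost every $x$, which forces $\pi=\widehat Q$.
- If the densities are uniformly integrable, the Dunford–Pettis theorem gives $Q_n(f)\to Q(f)$ for every bounded Borel $f$. Apply this to $f(x)=G(x,s(x))$ with $G$ bounded and continuous.

Suppose $Q_n\Rightarrow P$. By Lemma A.3, every subsequence has a further subsequence along which the KSD tends to $\|\widehat P(\Phi)\|=0$.

Conversely, suppose the KSD tends to zero, and let $Q$ be a weak limit point. Lemmas A.1–A.3 give $Q=e^v\Omega$ with $\nabla v=\sigma$ a.e. In particular $Q\ll\Omega$, so $\pi=\widehat Q$ and $\sigma=s$ a.e. Thus $Q=P$. Since the sequence is tight, $Q_n\Rightarrow P$. ∎

### A.3 Proof of Theorem 3.1

Statement 3 implies statement 1 by Thm. 3.2, and statement 1 implies statement 2. Assume statement 2.

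*The score is bounded.* Choose finitely supported $R_n\Rightarrow P$, so that $\mathrm{KSD}(P,R_n)\to0$. If $w$ were unbounded, we could choose $x_n$ with $w(x_n)\ge n$ and put
$$Q_n=\Big(1-\frac1{w(x_n)}\Big)R_n+\frac1{w(x_n)}\delta_{x_n}.$$
Then $Q_n\Rightarrow P$, while (1) gives $\mathrm{KSD}(P,Q_n)\to1$. This is a contradiction. So $w$ is bounded, and by (2) and Assumption 1 so is $s$.

*The target has the stated form.* The constant sequence gives $\mathrm{KSD}(P,P)=0$. Lemmas A.1 and A.2 show that $P=e^u\Omega$, with $u$ Lipschitz and $\nabla u=s$ a.e.

*The score is continuous a.e.* Fix $l$, and let $G=\pm\mathcal SD^l$, so that $P(G)=0$. Put $\bar G(x)=\inf_{r>0}\sup_{B(x,r)}G$.

Partition $M$ into finitely many nonempty Borel sets $B$ of diameter less than $1/n$. For each $B$, choose $x_B$ within distance $1/n$ of $B$ such that $G(x_B)\ge\sup_B\bar G-1/n$. The measures $Q_n=\sum_BP(B)\delta_{x_B}$ converge weakly to $P$, and
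$$Q_n(G)\ge P(\bar G)-1/n.$$
Statement 2 and Lemma A.1 give $Q_n(G)\to0=P(G)$. Since $\bar G\ge G$, it follows that $\bar G=G$ a.e.

Using both signs, we see that $\mathcal SD^l$ is upper and lower semicontinuous at almost every point. Hence each $g(s,D^l)$, and therefore $s$, is continuous at almost every point. ∎

### A.4 Proof of Theorem 3.3

Part 1 follows from Lemmas A.1–A.3: a limit point has the form $e^v\Omega$ with $\nabla v=\sigma\in K$ a.e.

For part 2, let $Q=e^v\Omega$. For almost every $x$, Carathéodory's theorem expresses $\nabla v(x)$ as a convex combination of $d+1$ points of $\Gamma_x$. The admissible tuples of points and weights form a Borel set. By the Jankov–von Neumann theorem [18, Thm. 18.1], they can be chosen measurably in $x$.

Integrating these finitely supported laws against $Q$ gives a probability measure $\pi$ on $\Gamma$, with projection $Q$ and conditional mean $\nabla v$. We have $\pi(\|\Phi\|)\le Q(\bar w)<\infty$. Since $\Phi$ is affine on fibers, Thm. 2.1 gives
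$$\langle\pi(\Phi),\vec f\rangle=\int\operatorname{div}(e^vV_{\vec f})\,d\Omega=0\qquad\text{for all }\vec f\in\mathcal H_\kappa^m.$$

Draw independent samples $(y_i,\xi_i)$ from $\pi$, and fix a compact exhaustion $(A_k)$ of $M$. By the strong law of large numbers, including its version in separable Hilbert spaces, the following hold almost surely.

- The empirical distributions of the $y_i$ converge weakly to $Q$.
- $n^{-1}\sum_{i\le n}\Phi(y_i,\xi_i)\to0$.
- For every $k$, the averages of $(1+\|\Phi(y_i,\xi_i)\|)\mathbf 1_{y_i\notin A_k}$ converge to their expectation.

Fix such a realization. The graph of $s$ is dense in $\Gamma$, so there are points $x_i$ with
$$\rho(x_i,y_i)+\|\Phi(x_i,s(x_i))-\Phi(y_i,\xi_i)\|\le2^{-i}.$$
The first two properties give $Q_n\Rightarrow Q$ and $\mathrm{KSD}(P,Q_n)\to0$. The third gives $w$-tightness, because the closed unit neighborhood of $A_k$ is compact and each $Q_n$ has finite support. ∎

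### A.5 Proof of Theorem 3.4

Let $\mathcal V$ be the set of locally Lipschitz $v$ with $\nabla v\in K$ a.e. It contains $u$. Since $K$ has a closed graph and convex values, Thm. 2.3 gives $\partial v\subset K$ for every $v\in\mathcal V$. Consequently
$$v(y)-v(x)\le a(x,y)\qquad\text{for all }v\in\mathcal V.\tag{6}$$
In particular, $a$ is finite and $a(x,x)=0$.

We claim that $v=a(x,\cdot)$ belongs to $\mathcal V$. The function $a$ satisfies the triangle inequality, and locally $a(y,z)\le C\rho(y,z)$. So $v$ is locally Lipschitz. Let $y$ be a differentiability point of $v$, and let $\gamma$ be the geodesic with $\dot\gamma(0)=\eta\in T_yM$. Then
$$v(\gamma(r))-v(y)\le\int_0^rK^*(\dot\gamma).$$
The function $K^*$ is upper semicontinuous on $TM$. Dividing by $r$ and letting $r\downarrow0$ gives $g(\nabla v(y),\eta)\le K^*(\eta)$. This holds for all $\eta$, so $\nabla v(y)\in K(y)$, as claimed.

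By (6), and by the choice $v=a(x,\cdot)$, $v'=a(y,\cdot)$,
$$\max_{v,v'\in\mathcal V}\big[(v-v')(y)-(v-v')(x)\big]=\ell(x,y).\tag{7}$$
On a compact manifold every $e^v$ can be normalized, so (7) is the last assertion of the theorem.

By (7), statement 3 implies statement 2. By Thm. 3.3 and tightness, statement 2 implies statement 1.

If statement 3 fails, (7) provides $v\in\mathcal V$ with $v-u$ nonconstant. Put
$$v_b=u+\max\{-b,\min\{v-u,b\}\}.$$
Its gradient equals $\nabla u$ or $\nabla v$ a.e., so $v_b\in\mathcal V$. For large $b$, the distribution $Q\propto e^{v_b}\Omega$ differs from $P$ and satisfies $Q\le CP$. Part 2 of Thm. 3.3 applies to $Q$, so statement 1 fails. ∎

### A.6 Proof of Proposition 3.1

The $L$-Lipschitz functions form a complete metric space under the uniform distance. Let $U$ range over a countable base of nonempty open subsets of the unit tangent bundle, and let $k\ge1$. Let $X_{U,k}$ consist of those $u$ for which some geodesic $\gamma:[0,r]\to M$, with $r>0$ and $\dot\gamma\in U$ throughout, satisfies
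$$u(\gamma(r))-u(\gamma(0))>(L-1/k)r.$$
This set is open.

To see that it is dense, take a short minimizing geodesic of length $r$ from $x$ to $y$, with velocities in $U$. Given $u$, put
$$\tilde u=\max\{u,\ u(x)+Lr-L\rho(\cdot,y)\}.$$
Then $\tilde u$ is $L$-Lipschitz, $\|\tilde u-u\|_\infty\le2Lr$, and $\tilde u(y)-\tilde u(x)=Lr$.

The intersection of the sets $X_{U,k}$ is therefore residual. For $u$ in this intersection, (6) gives $\sup_UK^*\ge L$ for every $U$. By upper semicontinuity, $K^*\ge L$ on all unit vectors. Thus each $K(x)$ contains the closed ball of radius $L$ about zero, and Thm. 3.3 completes the proof. ∎

### A.7 Proof of Theorem 4.1

As in [16, 17], we use a smoothed solution of a Stein equation. Since $Q$ may concentrate at the discontinuities of $s$, we add a correction that gives a one-sided inequality at every point.

Fix a 1-Lipschitz function $h$ with $P(h)=0$. All constants below are independent of $h$, $Q$ and $r$. For small $r\le1$, write
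$$N=r^{1-t}\tau_2(r)\ge r^{2-t}\ge1.$$

*Step 1: smoothing.* Take a finite atlas with a subordinate partition of unity $(\chi_j)$. Define
$$JG=\sum_j\chi_j\,(G*_j\varphi_{cr}),$$
where $*_j$ is convolution in chart $j$ and $\varphi_{cr}$ is a standard mollifier at scale $cr$. Choose $c$ so small that $JG(x)$ is an average of $G$ over $B(x,r/2)$. Young's inequality gives
$$\|JG\|_{L^q}\le C\|G\|_{L^q},\qquad\|JG\|_{H^k}\le Cr^{-k}\|G\|_{L^2}.$$
We also have $|Jh-h|\le r$, and $\|Jh\|_{C^k}\le Cr^{1-k}$ for integers $k\ge1$.

Let $u_r=Ju$, so that $|u_r-u|\le Cr$. In a chart, $\partial_iu=g(s,\partial_i)$ a.e. By (5), $g(s,\partial_i)$ is a combination of the functions $g(s,D^l)$ with smooth coefficients. Its oscillation on $B(x,r/2)$ is therefore at most $C(r+o_{r/2}(x))$. Since
$$du_r=\sum_j\chi_j\,d(u*_j\varphi_{cr})+\sum_j(u*_j\varphi_{cr}-u)\,d\chi_j,$$
we obtain, at every point $x$,
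$$|\nabla u_r(x)-s(x)|\le C(r+o_{r/2}(x)).\tag{8}$$

Derivatives of the mollifier have integral zero. Hence the derivatives of $u*_j\varphi_{cr}$ of order $k\ge2$ are bounded by $Cr^{1-k}(r+o_{r/2})$. Those of order at most one are bounded by $C$. Thus $\|u_r\|_{H^k}\le Cr^{1-k}\tau_2(r)$ for integers $k\ge2$.

If $y\in B(x,r/2)$, then $o_r(y)\ge o_{r/2}(x)$. So $Jo_r\ge o_{r/2}$ everywhere. By (8), the smooth function $\omega=C_0(r+Jo_r)$, with $C_0$ large enough, satisfies
$$|s-\nabla u_r|\le\omega\le C,\qquad\|\omega\|_{L^q}\le C\tau_q(r).\tag{9}$$
Interpolating between integer orders, and using $t\ge2$, we get
$$\|u_r\|_{H^t}+\|\omega\|_{H^{t-1}}+\|Jh\|_{H^{t-1}}\le CN.\tag{10}$$

*Step 2: a pointwise Stein inequality.* Let $P_r\propto e^{u_r}\Omega$. For smooth $G$, define
$$RG=e^{-u_r}\nabla\Delta^{-1}\big[e^{u_r}(G-P_r(G))\big].$$
Then
$$\operatorname{div}RG+g(\nabla u_r,RG)=G-P_r(G).$$
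By Thm. 2.4, $\|RG\|_\infty\le C_1\|G\|_{L^{2d}}$.

Fix a constant $A$ with $C_1\|Jh\|_{L^{2d}}\le A/2$ for all admissible $h$ and $r$. This is possible because $|h|\le\operatorname{diam}M$. Since $s$ is continuous a.e., we can choose $r_0$ so that $C_1\|\omega\|_{L^{2d}}\le1/2$ for $r<r_0$. Put
$$G=Jh+A\omega,\qquad V=RG.$$
Then $\|V\|_\infty\le A$. By (9), at every point of $M$,
$$\mathcal SV=G-P_r(G)+g(s-\nabla u_r,V)\ge Jh-P_r(G).$$
Since $|u_r-u|\le Cr$ and $P(h)=0$, we have $|P_r(Jh)|\le Cr$. Also $P_r(\omega)\le C\tau_1(r)$. Consequently
$$h\le\mathcal SV+C\tau_1(r)\qquad\text{everywhere}.\tag{11}$$

*Step 3: the norm of $V$.* By (9), (10) and Thm. 2.4, the function $e^{u_r}(G-P_r(G))$ has supremum norm at most $C$ and $H^{t-1}$ norm at most $CN$. Its image under $\nabla\Delta^{-1}$ therefore has supremum norm at most $C$ and $H^t$ norm at most $CN$. The same two bounds hold for $e^{-u_r}$. The product estimate gives $\|V\|_{H^t}\le CN$.

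By (5) and Assumption 4, $Q(\mathcal SV)\le CN\,\mathrm{KSD}(P,Q)$. Integrate (11) against $Q$ and take the supremum over $h$. Kantorovich–Rubinstein duality gives (3).

Finally, $o_r$ is bounded, so $\tau_1(r)=O(r^\alpha)$ implies $\tau_2(r)=O(r^{\alpha/2})$. For small positive KSD, take $r=\mathrm{KSD}^{2/(2t-2+\alpha)}$ in (3) to obtain (4). If the KSD is zero, let $r\to0$. If it is bounded away from zero, use $W_1\le\operatorname{diam}M$. ∎

### A.8 Proof of Theorem 4.2

Write $\phi=-\lambda\operatorname{dist}(\cdot,E_\alpha)$, and absorb the normalizing constant into $u_0$. Choose a compact interval $I$ of regular values attained by $F$, with $E_\alpha$ in its interior.

*Step 1: the kinks and the upper bound.* The kinks of $\phi$ are the points of $E_\alpha$ and the midpoints between consecutive ones. We claim that their $r$-neighborhood has length $O(r^\alpha)$. This is clear for $\alpha=1$. For $\alpha<1$, all but $O(r^{\alpha-1})$ kinks lie in $[0,r^\alpha]$, which proves the claim.

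We have $o_r(x)\le Cr$ unless $F(x)$ is within $Cr$ of a kink. The coarea formula gives $\tau_1(r)=O(r^\alpha)$, and Thm. 4.1 gives the upper bound.

For $\alpha<1$, the $i$th gap of $E_\alpha$ has length comparable to $i^{-1/(1-\alpha)}$. Thus, for every $\alpha\le1$ and all small $r$, there are $n\ge cr^{\alpha-1}$ points $y_i\in E_\alpha$ with the following properties:

- the intervals $(y_i-r,y_i+r)$ are disjoint and contained in $I$;
- $\phi'=\lambda$ on the left half of each interval, and $\phi'=-\lambda$ on the right half.

*Step 2: duality.* Fix a small $\varepsilon>0$, and put
$$\delta=\sup\{W_1(P,Q):Q\ll\Omega,\ \mathrm{KSD}(P,Q)\le\varepsilon\}.$$
Let $h=(P(F)-F)/\|\nabla F\|_\infty$. Every probability measure $Q\ll\Omega$ satisfies
$$Q(h)-\frac\delta\varepsilon\,\mathrm{KSD}(P,Q)\le\delta.\tag{12}$$
This is immediate if $\mathrm{KSD}(P,Q)\le\varepsilon$. Otherwise, apply the definition of $\delta$ to the mixture $P+\varepsilon(Q-P)/\mathrm{KSD}(P,Q)$, whose KSD equals $\varepsilon$.

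The left side of (12) is the minimum of $Q(h-\mathcal T\vec f)$ over the weakly compact ball $\|\vec f\|\le\delta/\varepsilon$. This expression is affine in each variable, weakly continuous in $\vec f$, and continuous in $Q$ for total variation. The minimax theorem [24] provides one $\vec f$ in the ball such that $Q(h-\mathcal T\vec f)\le\delta$ for all $Q\ll\Omega$. With $V=V_{\vec f}$, this means
$$G:=\mathcal SV-h+\delta\ge0\ \text{ a.e.},\qquad P(G)=\delta,\qquad\|V\|_{H^t}\le C\delta/\varepsilon.\tag{13}$$

*Step 3: the flux through level sets.* For a function $Z$ on $M$ and $y\in I$, let
$$Z^\flat(y)=\int_{\{F=y\}}Z\,e^{u_0}|\nabla F|^{-1}\,dA,$$
where $dA$ is surface measure, or counting measure if $d=1$. The flow of $\nabla F/|\nabla F|^2$ identifies $F^{-1}(I)$ with the product of a level set and $I$. Hence $Z\mapsto Z^\flat$ is bounded from $H^k(M)$ to $H^k(I)$ for integers $k\ge0$, and for $k=t$ by interpolation.

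Put $j=g(V,\nabla F)^\flat$, so that $\|j\|_{H^t(I)}\le C\delta/\varepsilon$. The divergence theorem and (13) give
$$e^{\phi(y)}j(y)=\int_{\{F\le y\}}\mathcal SV\,dP\ge\int_{\{F\le y\}}h\,dP-\delta.\tag{14}$$
The last integral is continuous in $y\in I$. It is positive, because the conditional mean of $F$ on $\{F\le y\}$ is smaller than $P(F)$. So it is at least some $c_0>0$ throughout $I$.

If $\delta>c_0/2$, the desired lower bound already holds. Otherwise (14) gives $j\ge c$ on $I$, and in particular $\delta/\varepsilon\ge c$.

Differentiating the equality in (14) with the coarea formula gives $(\mathcal SV)^\flat=j'+\phi'j$ a.e. Define
$$k_\pm=j'\pm\lambda j+(\delta-h)^\flat.$$
These continuous functions satisfy
$$\|k_\pm\|_{H^{t-1}(I)}\le C\delta/\varepsilon,\qquad|k_+(y_i)|+|k_-(y_i)|\ge2\lambda j(y_i)\ge c.\tag{15}$$
Moreover, $G^\flat=k_+$ a.e. on $(y_i-r,y_i)$, and $G^\flat=k_-$ a.e. on $(y_i,y_i+r)$. By (13), $\int_I|G^\flat|\le C\delta$.

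*Step 4: summing over the kinks.* On an interval $B$ of length $r$,
$$\sup_B|k|\le C\big(r^{-1}\|k\|_{L^1(B)}+r^{t-3/2}|k|_{t-1,B}\big),$$
where $|k|_{t-1,B}$ is the top-order Sobolev–Slobodeckij seminorm. For $r=1$, this follows from Sobolev embedding and the equivalence of $\|k\|_{L^1}+|k|_{t-1}$ with the $H^{t-1}$ norm. The general case follows by scaling.

Apply this inequality to $k_+$ on the left half-intervals and to $k_-$ on the right half-intervals. On disjoint intervals, the squared seminorms sum to at most the squared seminorm on $I$. By (15) and the Cauchy–Schwarz inequality,
$$n\le C\Big(\frac\delta r+\sqrt n\,r^{t-3/2}\,\frac\delta\varepsilon\Big).$$
Since $n\ge cr^{\alpha-1}$, it follows that
$$\delta\ge c\min\{r^\alpha,\ \varepsilon\,r^{1-t+\alpha/2}\}.$$
For $r=\varepsilon^{2/(2t-2+\alpha)}$, both terms equal $\varepsilon^{2\alpha/(2t-2+\alpha)}$. This proves the lower bound. ∎
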